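\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\newtheorem{cornum}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title[Passes versus samples for CUR decompositions]{A Sharp Tradeoff between Narrow Matrix--Vector Passes and Independent Samples for Exact CUR Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{CUR Decomposition, Leverage Scores, Randomized Sampling, Matrix--Vector Complexity, Lower Bounds}
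\subjclass[2020]{15A23, 65F55, 68Q17, 68W20}

\begin{document}

\begin{abstract}
We determine how the sample size for an exact CUR decomposition depends on the work spent computing the sampling probabilities. Let $A$ be a real matrix of rank $k$ whose nonzero singular values are known to lie in $[1/\kappa,1]$. Suppose the probabilities are computed in $t$ adaptive passes, each of which multiplies $A$ and $A^*$ by $b$ vectors. If $b/\log k\to\infty$ and $bt=k^{o(1)}$, then the optimal worst-case number of independent samples is
\[(1+o(1))\,\coth^2\big(t\artanh(1/\kappa)\big)\,k\log k,\]
uniformly in $\kappa>1$. This interpolates between sampling by column lengths and sampling by leverage scores. The lower bound holds for every randomized algorithm in this model. Without the factor $\log k$, it also holds for arbitrary rules for choosing the columns.
\end{abstract}

\maketitle

\section{Introduction}

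A CUR decomposition represents a low-rank matrix by some of its own columns and rows. If $C=A(:,J)$, $R=A(I,:)$ and $U=A(I,J)$, then $A=CU^\dagger R$ precisely when $C$ and $R$ have the same rank as $A$. A common way to find such submatrices is to compute probability distributions on the columns and rows and to draw from them independently.

Hamm and Huang \cite{HH} compare several such distributions and point out a tradeoff between their cost and the number of draws they require. Squared column lengths are cheap, but the guarantee for them grows with the square of the condition number. Leverage scores need only $O(k\log k)$ draws for a matrix of rank $k$, but they are defined through the singular value decomposition. The evidence for the tradeoff is a table of upper bounds \cite[Section 8]{HH}. This leaves two questions. Could some other distribution be as cheap as column lengths and need fewer draws? And what can be achieved between the two extremes?

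We answer both questions, including the leading constant, when cost is measured by the number of times the matrix is multiplied by a narrow block of vectors. The main work is the lower bound. We construct matrices with columns that every exact CUR decomposition must contain, but which cannot be told apart from the other columns within the allotted number of passes.

\section{Main Results}

For $\kappa>1$, let $\M(k,\kappa)$ be the set of real matrices, of any size $m\times n$, that have rank $k$ and all nonzero singular values in $[1/\kappa,1]$.

A \textit{$(t,b)$-method} is a randomized algorithm which is told $m,n,k,\kappa$ and accesses $A$ in $t\geq1$ passes of width $b\geq1$. In each pass it chooses $b$ vectors $x\in\R^n$ and $b$ vectors $y\in\R^m$, and it receives all the products $Ax$ and $A^*y$ exactly. Its choices and its output may be arbitrary measurable functions of its random seed and the earlier answers. The quantity that governs such methods is
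\[\Phi=\Phi_t(\kappa):=\coth^2\big(t\artanh(1/\kappa)\big)=\left(\frac{(\kappa+1)^t+(\kappa-1)^t}{(\kappa+1)^t-(\kappa-1)^t}\right)^2.\]
From $\tanh(tu)\leq t\tanh u$ and $\sinh(tu)\geq t\sinh u$ we get
\begin{equation}\label{EQ:PhiBounds}
\max\left\{1,\frac{\kappa^2}{t^2}\right\}\leq\Phi_t(\kappa)\leq1+\frac{\kappa^2-1}{t^2}.
\end{equation}
We give short forms of the results here, with pointers to the full statements.

\begin{thmnum}[Corollary \ref{COR:Asymptotic}]\label{THM:A}
Let $k\to\infty$ with $b/\log k\to\infty$ and $bt=k^{o(1)}$. Suppose columns and rows are drawn independently from probabilities computed by a $(t,b)$-method. The least number of draws with which one can ensure $A=CU^\dagger R$ with probability at least $1/2$ for all $A\in\M(k,\kappa)$ is
\[(1+o(1))\,\Phi_t(\kappa)\,k\log k,\]
uniformly in $\kappa$.
\end{thmnum}

Thus, in this range, $t\ll\kappa$ passes reduce the sample size by a factor asymptotic to $t^2$, and wider passes bring no further gain to leading order. The factor $\Phi$ is not caused by the independence of the draws.

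\begin{thmnum}[Theorem \ref{THM:Lower}]\label{THM:B}
Suppose $k$ exceeds a fixed polynomial in $b$, $t$ and $1/\eps$. Every $(t,b)$-method which selects at most $(1-\eps)\Phi_t(\kappa)k$ columns, by any rule, obtains rank $k$ with probability at most $\eps$ on some $A\in\M(k,\kappa)$.
\end{thmnum}

In the range of Theorem \ref{THM:A}, provided also $b/\log n\to\infty$, the same proofs show that $\Phi$ is asymptotically the best factor within which a computed distribution can dominate the leverage score distribution.

For a matrix of stable rank $r$, it is shown in \cite[Corollary 6.4]{HH} that about $8r\kappa^2\log k$ draws by squared column lengths suffice. One pass estimates these lengths. Among one-pass methods, only the constant in this bound can be improved.

\begin{cornum}[Corollary \ref{COR:OnePass}]
Let $k,r\to\infty$ with $1+(k-1)/\kappa^2<r\leq k$ and $b=k^{o(1)}$. On the matrices in $\M(k,\kappa)$ of stable rank at most $r$, sampling by squared lengths succeeds with $(1+o(1))r\kappa^2\log k$ draws. Probabilities computed by any $(1,b)$-method need $(1-o(1))r\kappa^2\log k$ draws in the worst case.
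\end{cornum}

\subsection{Prior Works}

Leverage score sampling for CUR is due to Drineas, Mahoney and Muthukrishnan \cite{DMM}. Guarantees for distributions that dominate a multiple of the leverage scores appear in \cite{Yang,HH}. Spielman and Srivastava \cite{SS} estimate leverage scores by applying a linear solver to a few random vectors. Our upper bound is this idea with a Chebyshev polynomial in place of the solver, arranged so that no constant factor is lost. The algorithms of \cite{DMMW,CW} do not depend on $\kappa$, but they use sketches of dimension at least $k$ and so lie outside our range of widths.

The closest lower bound technique is that of Chewi, de Dios Pont, Li, Lu and Narayanan \cite{Chewi}. They reduce adaptive algorithms on rotation-invariant inputs to block Krylov methods, and then use two spectra with matching moments. Derezi\'nski, Epperly and Meyer \cite{DEM} refined this to show that solving a linear system takes $\Omega(\kappa\log(1/\eps))$ products, within a factor of about four of the upper bound; see also \cite{Angle}. Our Lemma \ref{LEM:Krylov} is a variant of that reduction. Likelihood ratios for a planted direction were used in this model by Simchowitz, El Alaoui and Recht \cite{SER}. The pairing of Chebyshev polynomials with moment matching also appears in support size estimation \cite{WY}. For column selection, \cite{HHT} gives obstructions when products with $A^*$ are unavailable, and \cite{Shao} gives quantum lower bounds for estimating leverage scores.

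To our knowledge, no earlier result relates the number of columns required to the number of two-sided passes. Here the hidden object is a coordinate vector, so the input distribution is not rotation-invariant. It is in fact singular with respect to the invariant one. We compare the two through an exact likelihood ratio for what the algorithm sees. This gives the sharp constant, and the rank it requires does not depend on $\kappa$.

\subsection{Layout}

Section \ref{SEC:Background} collects notation and preliminary facts. Sections \ref{SEC:Upper} and \ref{SEC:Lower} state the upper and lower bounds and derive their corollaries. Section \ref{SEC:Summary} summarizes the tradeoff and its scope. The proofs are in Sections \ref{SEC:ProofUpper}--\ref{SEC:ProofLower}.

\section{Background}\label{SEC:Background}

\subsection{Notations}

All matrices are real, $A^*$ is the transpose, and logarithms are natural. We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_F$ for the orthogonal projection onto a subspace $F$, and $\TV$ for total variation distance. The stable rank of $A$ is $\|A\|_F^2/\|A\|^2$. Constants in $O(\cdot)$ are universal.

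The \textit{leverage scores} $\ell_1,\dots,\ell_n$ of $A$ are the diagonal entries of the projection onto its row space. They sum to $k$. As in \cite{Yang,HH}, we measure a distribution $p$ on $[n]=\{1,\dots,n\}$ by
\[c(p):=\max_{j:\,\ell_j>0}\frac{\ell_j}{kp_j}.\]
Call column $j$ \textit{essential} if $e_j$ lies in the row space. Such a column has $\ell_j=1$ and is not in the span of the others, so every column submatrix of rank $k$ contains it.

\subsection{Exact CUR decompositions}

We use the following part of the characterization in \cite{HHP}, restated as \cite[Theorem 3.1]{HH}. Repeated indices are allowed.

\begin{theorem}[\cite{HHP}]\label{THM:CUR}
$A=CU^\dagger R$ if and only if $\rank(C)=\rank(R)=\rank(A)$.
\end{theorem}

The next lemma is the usual coupon collector argument.

\begin{lemma}\label{LEM:Rank}
Let $A$ have rank $k$. Suppose $p_j\geq\beta\ell_j$ for all $j$ outside a set $B$ with $\sum_{j\in B}\ell_j\leq\theta<1$. Then $d$ columns drawn independently from $p$ have rank less than $k$ with probability at most $ke^{-(1-\theta)\beta d}$.
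\end{lemma}

\begin{proof}
Let $H$ consist of the vectors in the row space that vanish at all indices drawn so far. Then $s:=\dim H=k-\rank(C)$. Let $S$ be the union of the supports of the vectors in $H$. A draw from $S$ lowers $s$ by one, and $\sum_{j\in S}\ell_j\geq\sum_{j\in S}(P_H)_{jj}=s$. If $s\geq1$, such a draw has probability at least $\beta(s-\theta)\geq(1-\theta)\beta s$. So each draw multiplies $\E s$ by at most $1-(1-\theta)\beta$. Apply Markov's inequality.
\end{proof}

\subsection{Chebyshev polynomials}

Let $T_t$ be the Chebyshev polynomial of degree $t$, and put
\[x(\lambda):=\frac{\kappa^2+1-2\kappa^2\lambda}{\kappa^2-1},\qquad x_*:=x(0),\qquad T:=T_t(x_*).\]
The map $x$ sends $[\kappa^{-2},1]$ onto $[-1,1]$. Since $x_*=\cosh(2\artanh(1/\kappa))$, we have $\Phi=(T+1)/(T-1)$. For $0\leq i\leq t$, define $\lambda_i\in[\kappa^{-2},1]$ by $x(\lambda_i)=x_i:=\cos(i\pi/t)$. Also put $\lambda_{-1}:=0$.

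\begin{lemma}\label{LEM:Quadrature}
There are positive weights $\gamma_{-1},\gamma_0,\dots,\gamma_t$ such that every polynomial $f$ of degree at most $t$ satisfies
\begin{equation}\label{EQ:Quadrature}
\sum_{i\text{ odd}}\gamma_if(\lambda_i)=\sum_{i\text{ even}}\gamma_if(\lambda_i)=:\mathcal I(f),
\end{equation}
where the first sum includes $i=-1$. Moreover, $\mathcal I(1)=\Phi$, $\gamma_{-1}=\Phi-1$, and $\gamma_i\geq1/(2t^3)$ for $i\geq0$.
\end{lemma}

\begin{proof}
Lagrange interpolation gives
\[f(0)=\sum_{i=0}^t(-1)^ia_if(\lambda_i),\qquad a_i=\prod_{l\neq i}\frac{x_*-x_l}{|x_i-x_l|}>0.\]
Taking $f=1$ and $f=T_t\circ x$ shows that $\sum(-1)^ia_i=1$ and $\sum a_i=T$. Set $\gamma_{-1}=2/(T-1)$ and $\gamma_i=2a_i/(T-1)$ for $i\geq0$. This gives every assertion except the last.

By the barycentric formula for these nodes \cite[Chapter 5]{Trefethen}, $a_i$ is proportional to $1/(x_*-x_i)$, with an extra factor $1/2$ when $i\in\{0,t\}$. Hence for $i\geq0$ and $l\geq1$,
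\[\frac{\gamma_i}{\gamma_l}\geq\frac12\cdot\frac{x_*-x_1}{x_*+1}\geq\frac{1-x_1}{4}=\frac12\sin^2\frac{\pi}{2t}\geq\frac1{2t^2}.\]
The weights with odd $l\geq1$ sum to $1$, so one of them is at least $1/t$.
\end{proof}

\section{Sampling Probabilities from Few Passes}\label{SEC:Upper}

Squared column lengths form the diagonal of $A^*A$. Leverage scores form the diagonal of $f(A^*A)$, where $f$ is the indicator of $(0,\infty)$. Between the two lies the polynomial
\begin{equation}\label{EQ:Filter}
\varphi(\lambda):=\frac{T-T_t(x(\lambda))}{T-1},\qquad\varphi(0)=0,\qquad1\leq\varphi\leq\Phi\ \text{ on }[\kappa^{-2},1].
\end{equation}
Sampling from an estimate of the diagonal of $\varphi(A^*A)$ gives the following result, which is proved in Section \ref{SEC:ProofUpper}.

\begin{theorem}\label{THM:Upper}
There is a universal constant $C_1$ with the following property. Let $\kappa>1$, $t\geq1$, $\eps,\delta\in(0,1)$ and $b\geq C_1\eps^{-2}\log(2k/(\eps\delta))$. Some $(t,b)$-method outputs, for every $A\in\M(k,\kappa)$, distributions $p$ on the columns and $q$ on the rows such that
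\[d\geq(1+\eps)\,\Phi_t(\kappa)\,k\log(4k/\delta)\]
independent draws from each give $A=CU^\dagger R$ with probability at least $1-\delta$. If $b\geq C_1\eps^{-2}\log(2n/(\eps\delta))$, then also $c(p)\leq(1+\eps)\Phi_t(\kappa)$ with probability at least $1-\delta$.
\end{theorem}

\section{Lower Bounds}\label{SEC:Lower}

\subsection{Hidden essential columns}

The following is our main theorem. Probabilities are taken over the input, the method and the draws.

\begin{theorem}\label{THM:Lower}
There is a universal constant $C_0$ with the following property. Let $\kappa>1$, $t,b\geq1$, $\eps\in(0,1/2)$, and
\[k\geq k_0:=C_0\,b^5t^{11}\eps^{-16}.\]
There is a random matrix $A\in\M(k,\kappa)$, with nonrandom size and singular values, such that for every $(t,b)$-method each of the following events has probability at most $\eps$.
\begin{enumerate}[(i)]
\item The method outputs a set $J$ with $|J|\leq(1-\eps)\Phi k$ and $\rank A(:,J)=k$.
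\item The method outputs a distribution $p$ with $c(p)\leq(1-\eps)\Phi$.
\item The method outputs a distribution $p$, and $d$ columns drawn independently from $p$ have rank $k$. Here $d\leq(1-\eps)\Phi k\log(k/k_0)$ is any fixed integer.
\end{enumerate}
\end{theorem}

The matrix is a direct sum of independent blocks, each of which hides one essential column. The \textit{transcript} of a method is the list of its queries and their answers.

\begin{proposition}\label{PROP:Hidden}
Let $\kappa>1$, $t,b\geq1$ and $\eta\in(0,1/2)$. There are positive integers $k_1=O(b^5t^{11}\eta^{-7})$ and $n_1\geq(1-\eta)\Phi k_1$, and a random pair $(A,j)$, with these properties.
\begin{enumerate}[(a)]
\item $A\in\M(k_1,\kappa)$ is $n_1\times n_1$ with nonrandom singular values, and its column $j$ is essential.
\item For every deterministic $(t,b)$-method, the conditional law $\pi$ of $j$ given the transcript satisfies $\E\,\TV(\pi,\mathrm{Unif}[n_1])\leq\eta$.
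\end{enumerate}
\end{proposition}

The proposition is proved in Section \ref{SEC:ProofHidden}, and the theorem in Section \ref{SEC:ProofLower}.

\subsection{Corollaries}

Let $d^*(k,\kappa,t,b)$ be the least $d$ for which some $(t,b)$-method outputs $p$ and $q$ such that, for every $A\in\M(k,\kappa)$, $d$ independent draws from each give $A=CU^\dagger R$ with probability at least $1/2$.

\begin{corollary}\label{COR:Asymptotic}
Let $\kappa>1$, $t$ and $b$ depend on $k$ in any way such that $b/\log k\to\infty$ and $bt=k^{o(1)}$ as $k\to\infty$. Then $d^*(k,\kappa,t,b)=(1+o(1))\Phi_t(\kappa)k\log k$.
\end{corollary}

\begin{proof}
Fix $\eps\in(0,1/2)$. For large $k$, Theorem \ref{THM:Upper} gives $d^*\leq\lceil(1+\eps)\Phi k\log(8k)\rceil$. Theorems \ref{THM:CUR} and \ref{THM:Lower}(iii) give $d^*>(1-\eps)\Phi k\log(k/k_0)$, where $k_0=k^{o(1)}$. Since $\eps$ is arbitrary, the claim follows.
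\end{proof}

\begin{corollary}\label{COR:OnePass}
Let $\M_r$ consist of the matrices in $\M(k,\kappa)$ of stable rank at most $r$.
\begin{enumerate}[(i)]
\item For $A\in\M_r$ and $\delta\in(0,1)$, drawing $d\geq r\kappa^2\log(2k/\delta)$ columns and rows independently by squared lengths gives $A=CU^\dagger R$ with probability at least $1-\delta$.
\item Let $\eps$ and $k_0$ be as in Theorem \ref{THM:Lower} with $t=1$. Suppose $k-1\geq k_0$ and $1+(k-1)/\kappa^2<r\leq k$. For every $(1,b)$-method there is an $A\in\M_r$ on which
\[d\leq(1-\eps)(r-1)\kappa^2\log\big((k-1)/k_0\big)\]
independent draws from its output have rank $k$ with probability at most $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
As in \cite[Lemma 6.3]{HH}, $\|A(:,j)\|^2/\|A\|_F^2\geq\ell_j/(r\kappa^2)$. So (i) follows from Lemma \ref{LEM:Rank}, applied to $A$ and $A^*$.

For (ii), let $\alpha^2=(r-1)/(k-1)$, so that $1/\kappa<\alpha\leq1$. Take $A'\in\M(k-1,\alpha\kappa)$ from Theorem \ref{THM:Lower}. Then $A=\diag(1,\alpha A')$ lies in $\M_r$. A method for $A$ yields one for $A'$ that succeeds at least as often, by moving the probability of the first column to any other column. Finally, $\Phi_1(\alpha\kappa)(k-1)=(r-1)\kappa^2$.
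\end{proof}

\section{Summary of Complexities}\label{SEC:Summary}

Table \ref{TAB} lists some values of the optimal constant.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Passes & $d^*/(k\log k)$, to leading order & Weights estimated\\ \hline
$t=1$ & $\kappa^2$ & squared lengths\\ \hline
$t=2$ & $(\kappa+\kappa^{-1})^2/4$ & $\diag\varphi(A^*A)$\\ \hline
$t/\kappa\to0$ & $\kappa^2/t^2$ & $\diag\varphi(A^*A)$\\ \hline
$t/\kappa\to a\in(0,\infty)$, $\kappa\to\infty$ & $\coth^2a$ & $\diag\varphi(A^*A)$\\ \hline
$t/\kappa\to\infty$ & $1$ & leverage scores\\ \hline
\end{tabular}
\medskip
\caption{Optimal sample sizes when $b/\log k\to\infty$ and $bt=k^{o(1)}$.}\label{TAB}
\end{table}

An algorithm that makes $t$ matrix--vector products in total is a $(t,1)$-method. By \eqref{EQ:PhiBounds} and Theorem \ref{THM:Lower}(i), it must select more than $(1-\eps)k\kappa^2/t^2$ columns in the worst case once $k\geq C_0t^{11}\eps^{-16}$.

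Some condition relating $k$ to $b$ and $t$ is necessary, since one Gaussian pass of width $k$ reveals the row space. We have not optimized the exponents in $k_0$. The lower bounds concern access through products only, and they do not cover algorithms that also compute nonlinear functions of all the entries. For selection rules other than independent sampling, our upper and lower bounds differ by a factor $\log k$, and we leave that gap open.

\section{Proof of Theorem \ref{THM:Upper}}\label{SEC:ProofUpper}

We first show that $t$ passes give multiplicative estimates of the diagonal of any nonnegative polynomial of degree $t$ in $A^*A$.

\begin{lemma}\label{LEM:Diagonal}
Let $f$ be a polynomial of degree at most $t$ that is nonnegative on $[0,\infty)$. A $(t,s)$-method can compute numbers $\hat f_j$, $j\in[n]$, such that $\hat f_j$ has the law of $f(A^*A)_{jj}\,\chi_s^2/s$.
\end{lemma}

\begin{proof}
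By the classical Markov--Luk\'acs representation on the half-line, $f(\lambda)=u(\lambda)^2+\lambda v(\lambda)^2$ for real polynomials with $2\deg u\leq t$ and $2\deg v+1\leq t$. For independent standard Gaussian vectors $g$ and $g'$, the vector
\[z=u(A^*A)g+v(A^*A)A^*g'\]
is Gaussian with covariance $f(A^*A)$. It can be computed in $t$ passes of width one, because the two chains of products use $A$ and $A^*$ in opposite order. Average $z_j^2$ over $s$ independent copies.
\end{proof}

\begin{lemma}\label{LEM:Split}
We can write $\varphi=f-\psi$, where $f$ and $\psi$ have degree at most $t$, are nonnegative on $[0,\infty)$, vanish at $0$, and $\psi\leq32\Phi$ on $[\kappa^{-2},1]$.
\end{lemma}

\begin{proof}
We have $\varphi\geq0$ on $[0,1]$. If $t$ is odd, then $\varphi\geq0$ on $[1,\infty)$ as well, and we take $\psi=0$. If $t=2a$, take $\psi(\lambda)=32\Phi\lambda^2T_{a-1}(x(\lambda))^2$. For $\lambda\geq1$, the number $y=|x(\lambda)|$ satisfies $1\leq y\leq2x_*\lambda$. Also $x_*^2\leq T_2(x_*)\leq T$. Therefore
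\[T_t(y)\leq2T_a(y)^2\leq8y^2T_{a-1}(y)^2\leq32T\lambda^2T_{a-1}(y)^2\leq(T-1)\psi(\lambda),\]
so $f=\varphi+\psi$ is nonnegative there too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Upper}]
Write $\varphi_j,f_j,\psi_j$ for the diagonal entries of $\varphi(A^*A)$, $f(A^*A)$ and $\psi(A^*A)$. By \eqref{EQ:Filter} and Lemma \ref{LEM:Split},
\[\varphi_j\geq\ell_j,\qquad\sum_j\varphi_j\leq\Phi k,\qquad\sum_j\psi_j\leq32\Phi k,\qquad\sum_jf_j\leq33\Phi k.\]
Let $\theta=\eps/300$ and $s=\lfloor b/4\rfloor$. Apply Lemma \ref{LEM:Diagonal} to $f$ and $\psi$ in parallel, and let $p$ be proportional to
\[\omega_j:=\max\{0,(1+\theta)\hat f_j-(1-\theta)\hat\psi_j\}.\]
If all the $\omega_j$ vanish, let $p$ be uniform.

Let $B$ be the set of $j$ for which one of the two estimates has relative error above $\theta/2$. The standard $\chi^2$ tail bound gives $\Prob(j\in B)\leq\zeta:=4e^{-s\theta^2/32}$. For $j\notin B$,
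\[\ell_j\leq\varphi_j\leq\omega_j\leq\varphi_j+2\theta(f_j+\psi_j).\]
We always have $\omega_j\leq2\hat f_j$ and $\E\hat f_j^2\leq3f_j^2$. Hence, using Cauchy--Schwarz for the second bound,
\[\E\sum_{j\in B}\ell_j\leq\zeta k,\qquad\E\sum_{j\in B}\omega_j\leq120\sqrt\zeta\,\Phi k.\]
For large $C_1$ we have $\sqrt\zeta\leq\theta\delta/(1000k)$. By Markov's inequality, with probability at least $1-\delta/4$ the two sums over $B$ are at most $\theta$ and $\theta\Phi k$, respectively. In that case $\sum_j\omega_j\leq(1+131\theta)\Phi k$, and Lemma \ref{LEM:Rank} applies with $\beta^{-1}=(1+131\theta)\Phi k$. Since $(1+131\theta)/(1-\theta)\leq1+\eps$, the sampled columns then fail to have rank $k$ with probability at most $\delta/4$.

Use the other half of the width to treat $A^*$ in the same way, and apply Theorem \ref{THM:CUR}. Under the stronger assumption on $b$ we have $n\zeta\leq\delta$. Then $B$ is empty with probability at least $1-\delta$, in which case $c(p)\leq\sum_j\omega_j/k\leq(1+\eps)\Phi$.
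\end{proof}

\section{Proof of Proposition \ref{PROP:Hidden}}\label{SEC:ProofHidden}

If $\Phi\leq1+\eta$, the $1\times1$ identity matrix proves the proposition. So assume $\Phi>1+\eta$. We write $n$ for $n_1$ throughout this section.

The construction uses the two sides of \eqref{EQ:Quadrature}. With respect to $A^*A$, an ordinary coordinate vector will have spectral measure nearly proportional to the odd side. The hidden one will have spectral measure proportional to the even side. The even side has no atom at zero, so the hidden column is essential.

\subsection{The construction}

With a small universal constant $c_0\in(0,1/20)$ to be chosen later, put
\[D=2bt,\qquad\theta=\frac{c_0\eta^2}{D},\qquad N=\left\lceil\frac{48t^3D^2}{\eta\theta^2}\right\rceil,\qquad K=\frac{2t^3N}{\theta}.\]
Then $K=O(b^5t^{11}\eta^{-7})$. For $-1\leq i\leq t$, let
\[m_i=\lceil\gamma_iK\rceil\quad(i\text{ odd}),\qquad m_i=N\quad(i\text{ even}).\]
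Let $n=\sum_im_i$, and let $\Sigma$ be the $n\times n$ diagonal matrix in which $\sqrt{\lambda_i}$ occurs $m_i$ times. Let $k_1$ be its rank.

By Lemma \ref{LEM:Quadrature}, $N\leq\theta\gamma_iK$ for $i\geq0$. Also $\gamma_{-1}K\geq\eta K\geq N\geq1/\theta$. So every $m_i$ is at least $N$, and $m_i\leq(1+\theta)\gamma_iK$ for odd $i$. By \eqref{EQ:Quadrature}, every polynomial $f$ of degree at most $t$ that is nonnegative on $[0,1]$ satisfies
\begin{equation}\label{EQ:Mult}
K\,\mathcal I(f)\leq\sum_im_if(\lambda_i)\leq(1+2\theta)K\,\mathcal I(f).
\end{equation}
In particular, $\Phi K\leq n\leq(1+2\theta)\Phi K$. Moreover $k_1\leq(1+\theta)K+tN\leq(1+2\theta)K$. Hence $n\geq(1-\eta)\Phi k_1$.

Let $E_i$ be the $m_i\times n$ matrix that selects the coordinates on which $\Sigma$ equals $\sqrt{\lambda_i}$. The $N\times n$ matrix
\[E:=\sum_{i\text{ even}}\sqrt{\gamma_i/\Phi}\,E_i\]
has orthonormal rows. Its row space $F$ has dimension $N$ and lies in $\ran\Sigma$.

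We take $A=W^*\Sigma V$, where $V$ and $W$ are independent orthogonal matrices and $W$ is Haar distributed. We use two kinds of law for $V$.
\begin{itemize}
\item Under $\Prob_0$, the matrix $V$ is Haar distributed.
\item Under $\Prob_j$, $j\in[n]$, a vector $w$ is drawn uniformly from the unit sphere of $F$, and $V$ is uniform subject to $Ve_j=w$.
\end{itemize}
The pair in the proposition is obtained by drawing $j$ uniformly and then drawing $A$ from $\Prob_j$. The row space of $A$ is $V^*\ran\Sigma$, which contains $V^*w=e_j$. This proves (a).

\subsection{Queries to the orthogonal factors}

A \textit{forward query} to $V$ asks for $Vx$, and a \textit{backward query} asks for $V^*z$. We store the answers in a \textit{record} $\rho=(X,Z)$, a pair of matrices with orthonormal columns and $VX=Z$. Each new query vector is orthogonalized against $X$ (forward) or $Z$ (backward). If the result is zero, the answer is already known and the query is skipped. Otherwise the vector is normalized, and the query appends one column to each of $X$ and $Z$.

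We use a standard consequence of invariance; compare \cite{Chewi} and \cite[Theorem 3.1]{DEM}. Suppose $V$ is uniform among the orthogonal matrices with prescribed values on a subspace. After one more query, its conditional law is uniform among those matrices that also give the observed answer. By induction, the same holds for adaptive queries.

A product $Ax$ is obtained from the forward query $Vx$ and a backward query to $W$ at $\Sigma Vx$. A product $A^*y$ is obtained from the forward query $Wy$ and a backward query to $V$ at $\Sigma Wy$. In each pass we perform all forward queries first. Fix a deterministic $(t,b)$-method, and let $(X,Z)$ and $(X',Z')$ be the resulting records for $V$ and $W$. Each has at most $D$ columns. The transcript is a function of $(W,X,Z)$.

\begin{lemma}\label{LEM:Krylov}
Under $\Prob_0$, the record can be coupled with independent standard Gaussian vectors $g_1,\dots,g_D\in\R^n$ so that every $z\in\ran Z$ has the form
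\[z=\sum_{l=1}^D\phi_l(\Sigma)g_l,\]
where each $\phi_l$ is an even or an odd polynomial of degree at most $t$.
\end{lemma}

\begin{proof}
Generate the answers one at a time from their conditional laws. There are $D$ forward queries to $V$ and $W$ together, and we assign a fresh Gaussian vector $g_l$ to each. The new column of $Z$ produced by a forward query to $V$ is uniform on the unit sphere of $(\ran Z)^\perp$. So we may generate it by projecting $g_l$ onto that space and normalizing. We do the same for $W$ and $Z'$. Backward queries are answered with separate randomness.

Let $\mathcal K_s$ be the space of sums $\sum_l\phi_l(\Sigma)g_l$ with $\deg\phi_l\leq s$, where $\phi_l$ is even if $g_l$ is assigned to $V$ and odd if it is assigned to $W$. Define $\mathcal K_s'$ with the parities exchanged. Then $\Sigma\mathcal K'_{s-1}\subset\mathcal K_s$ and $\Sigma\mathcal K_{s-1}\subset\mathcal K_s'$.

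Suppose $\ran Z\subset\mathcal K_{s-1}$ and $\ran Z'\subset\mathcal K'_{s-1}$ before pass $s$. The forward queries preserve these inclusions. The backward queries then add vectors of $\Sigma\mathcal K'_{s-1}$ to $\ran Z$ and vectors of $\Sigma\mathcal K_{s-1}$ to $\ran Z'$. By induction, $\ran Z\subset\mathcal K_t$ at the end.
\end{proof}

Consequently $F$ looks like a generic subspace of dimension $N$ when viewed from $\ran Z$.

\begin{lemma}\label{LEM:Isotropy}
With $\Prob_0$-probability at least $1-\eta/6$,
\begin{equation}\label{EQ:Isotropy}
\left\|\frac nNZ^*P_FZ-I\right\|\leq5\theta.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_i=E_i[g_1\ \cdots\ g_D]$ and $G_{\rm ev}=[G_0\ G_2\ G_4\ \cdots]$. Each of these $t+3$ matrices is standard Gaussian, with at least $N$ rows and at most $tD$ columns. An $m\times s$ standard Gaussian matrix $G$ satisfies $\E\|G^*G/m-I\|_F^2=s(s+1)/m$. So all of them satisfy $\|G^*G/m-I\|\leq\theta$, except with probability at most $8t^3D^2/(N\theta^2)\leq\eta/6$. Assume that they do.

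Write $z\in\ran Z$ as in Lemma \ref{LEM:Krylov}. By the parity condition, $f(\lambda):=\sum_l\phi_l(\sqrt\lambda)^2$ is a polynomial in $\lambda$ of degree at most $t$. Put $u_i=(\phi_l(\sqrt{\lambda_i}))_{l\leq D}$, so that $\|u_i\|^2=f(\lambda_i)$. Let $u$ be the concatenation of the vectors $\sqrt{\gamma_i/\Phi}\,u_i$ over even $i$, so that $\|u\|^2=\mathcal I(f)/\Phi$. Then
\[\|z\|^2=\sum_i\|G_iu_i\|^2,\qquad\|P_Fz\|^2=\|Ez\|^2=\|G_{\rm ev}u\|^2.\]
By \eqref{EQ:Mult} and the bounds on $n$, both $\|z\|^2$ and $\frac nN\|P_Fz\|^2$ lie between $(1-\theta)K\mathcal I(f)$ and $(1+\theta)(1+2\theta)K\mathcal I(f)$. For $z\neq0$, their ratio is therefore within $5\theta$ of $1$.
\end{proof}

\subsection{The likelihood ratio}

Fix $j$. For a record $\rho=(X,Z)$ with $s\leq D$ columns, put
\[\xi=X^*e_j,\qquad S=Z^*P_FZ.\]
Call $\rho$ \textit{regular} if $S$ is positive definite and $\xi^*S^{-1}\xi<1$. Equivalently, $\left(\begin{smallmatrix}S&\xi\\ \xi^*&1\end{smallmatrix}\right)$ is positive definite, so initial segments of a regular record are regular. Since $S\preceq I$, a regular record has $\|\xi\|<1$.

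If $Z$ is fixed and $w$ is uniform on the unit sphere of $F$, then $Z^*w$ has the law of $S^{1/2}$ applied to the first $s$ coordinates of a uniform unit vector in $\R^N$. For a regular record, its density at $\xi$ is
\begin{equation}\label{EQ:Density}
\Psi_{N,S}(\xi)=\frac{\Gamma(N/2)}{\pi^{s/2}\,\Gamma((N-s)/2)}\,(\det S)^{-1/2}\,(1-\xi^*S^{-1}\xi)^{(N-s-2)/2}.
\end{equation}
Define $L_j(\rho)=\Psi_{N,S}(\xi)/\Psi_{n,I}(\xi)$ for regular $\rho$, and $L_j(\rho)=0$ otherwise. The empty record is regular, with $L_j=1$.

\begin{lemma}\label{LEM:Likelihood}
For every measurable set $\mathcal E$ of pairs $(W,\rho)$,
\[\Prob_j(\mathcal E)\geq\E_0\big[L_j(\rho)\mathbf 1_{\mathcal E}\big].\]
\end{lemma}

\begin{proof}
Condition on $W$, which has the same law under both measures and is independent of $V$. Each query to $V$ is then determined by its position in the sequence and the current record. For regular $\rho$, let $\mu_\rho$ be the uniform probability measure on
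\[\{w\in F:\|w\|=1,\ Z^*w=\xi\},\]
which is a sphere of positive radius. We show by induction on the number of queries that, restricted to regular records, the law of $(\rho,w)$ under $\Prob_j$ is
\begin{equation}\label{EQ:Induction}
L_j(\rho)\,\Prob_0(d\rho)\,\mu_\rho(dw).
\end{equation}
This implies the lemma. It holds initially, and a skipped query changes nothing.

Fix a regular $\rho$ with $s$ columns. Under $\Prob_j$ and given $(\rho,w)$, the matrix $V$ is uniform subject to $VX=Z$ and $Ve_j=w$. Let the next query append the columns $x$ and $z$. Denote the new record by $\rho^+$, with associated $\xi^+$ and $S^+$, and put $a=\langle x,e_j\rangle$. Under $\Prob_j$ we also have $a=\langle z,w\rangle$. Note that $\xi^+$, $S^+$ and $\mu_{\rho^+}$ depend on $(x,z)$ only through $(a,z)$. For regular $\rho^+$, set
\[\nu_z(a)=\frac{\Psi_{N,S^+}(\xi^+)}{\Psi_{N,S}(\xi)},\qquad\nu(a)=\frac{\Psi_{n,I}(\xi^+)}{\Psi_{n,I}(\xi)},\qquad\text{so that}\qquad\frac{L_j(\rho^+)}{L_j(\rho)}=\frac{\nu_z(a)}{\nu(a)}.\]
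Here $\nu_z$ is the density of $\langle z,w\rangle$ for fixed $z$ and $w\sim\mu_\rho$. Likewise, $\nu$ is the density of the inner product of a uniform unit vector in $\R^{n-s}$ with a fixed vector of length $(1-\|\xi\|^2)^{1/2}$.

\textit{Backward query.} Here $z$ is fixed. We may assume $S^+$ is positive definite, since otherwise no extension is regular. Under $\Prob_0$, the number $a$ has density $\nu$. Under $\Prob_j$ it has density $\nu_z$, and given $a$ the vector $w$ has law $\mu_{\rho^+}$. Given $a$ under $\Prob_0$, or given $(a,w)$ under $\Prob_j$, the answer $x$ is uniform among the unit vectors orthogonal to $\ran X$ with $\langle x,e_j\rangle=a$. This proves \eqref{EQ:Induction} for $\rho^+$.

\textit{Forward query.} Here $x$, and hence $a$, is fixed. We may assume $a^2<1-\|\xi\|^2$, since otherwise no extension is regular. Under $\Prob_0$, the answer $z$ has the uniform law $\sigma$ on the unit sphere of $(\ran Z)^\perp$. Under $\Prob_j$ and given $w$, it has the uniform law $\sigma_{w,a}$ on the section $\langle z,w\rangle=a$ of that sphere. Disintegrate the product measure $\mu_\rho\otimes\sigma$ with respect to $\langle z,w\rangle$, first with $w$ fixed and then with $z$ fixed. For almost every $a$, this gives
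\begin{equation}\label{EQ:Swap}
\nu(a)\,\mu_\rho(dw)\,\sigma_{w,a}(dz)=\nu_z(a)\,\sigma(dz)\,\mu_{\rho^+}(dw)
\end{equation}
on the set where $\rho^+$ is regular.

We need \eqref{EQ:Swap} at the particular value of $a$ chosen by the method. The regular pairs $(a,z)$ form an open set. Over this set, the densities in \eqref{EQ:Swap} are continuous, and the spherical measures depend weakly continuously on their parameters. Integrate both sides against a continuous function of $(a,z,w)$ with compact support over this set. The two integrals are continuous in $a$ and agree almost everywhere, so they agree everywhere. Thus \eqref{EQ:Swap} holds for every $a$. Dividing by $\nu(a)$ proves \eqref{EQ:Induction} for $\rho^+$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PROP:Hidden}(b)]
Put $Q=6D/\eta$. Call $(\rho,j)$ \textit{good} if \eqref{EQ:Isotropy} holds and $n\|X^*e_j\|^2\leq Q$. Since $\sum_j\|X^*e_j\|^2\leq D$, the second condition fails for at most a fraction $\eta/6$ of the indices. By Lemma \ref{LEM:Isotropy}, good pairs have probability at least $1-\eta/3$ under $\Prob_0\otimes\mathrm{Unif}[n]$.

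For a good pair, $\xi^*S^{-1}\xi=(1+O(\theta))n\|\xi\|^2/N$, and this is at most $2Q/N<1/2$. So the record is regular. Also
\begin{align*}
\log\frac{\Gamma(N/2)}{\Gamma((N-s)/2)}&=\frac s2\log\frac N2+O(D^2/N),\\
\log\det S&=s\log\frac Nn+O(D\theta).
\end{align*}
Substituting in \eqref{EQ:Density} and using $D\leq Q$, we obtain
\[\log\Psi_{N,S}(\xi)=\frac s2\log\frac n{2\pi}-\frac{n\|\xi\|^2}{2}+O\left(Q\theta+\frac{Q^2}N\right).\]
The same expansion holds for $\log\Psi_{n,I}(\xi)$, because $n\geq N$. Now $Q\theta=6c_0\eta$ and $Q^2/N\leq(Q\theta)^2$. So for a small enough universal $c_0$, every good pair has $L_j(\rho)\geq1-\eta/6$.

By Lemma \ref{LEM:Likelihood}, the true joint law of $(W,\rho,j)$ is at least $1-\eta/6$ times the restriction of $\Prob_0\otimes\mathrm{Unif}[n]$ to good pairs. The two laws are therefore within $\eta/2$ in total variation. The same bound holds for the two laws of $(\tau,j)$, where $\tau$ is the transcript, and for the two laws of $\tau$. By the triangle inequality,
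\[\E\,\TV(\pi,\mathrm{Unif}[n])=\TV\big(\mathrm{Law}(\tau,j),\ \mathrm{Law}(\tau)\otimes\mathrm{Unif}[n]\big)\leq\eta.\qedhere\]
\end{proof}

\section{Proof of Theorem \ref{THM:Lower}}\label{SEC:ProofLower}

Apply Proposition \ref{PROP:Hidden} with $\eta=\eps^2/16$, and choose $C_0$ so that $k_0\geq100k_1/\eps^2$. Let $h=\lfloor k/k_1\rfloor$, and take independent copies $(A_1,j_1),\dots,(A_h,j_h)$ of the pair in the proposition. Set
\[A=\diag(A_1,\dots,A_h,I_{k-hk_1})\in\M(k,\kappa).\]
Regard $j_1,\dots,j_h$ as column indices of $A$. They are distinct and essential, and they lie among the first $M:=hn_1$ columns. Our choices give
\begin{equation}\label{EQ:Sizes}
M\geq h\geq\frac{50k}{\eps^2k_0},\qquad M\geq\left(1-\frac\eps8\right)\Phi k,\qquad\left(1-\frac\eps2\right)M\geq(1-\eps)\Phi k.
\end{equation}

By fixing its seed, we may assume the method is deterministic. Given the transcript $\tau$, the pairs $(A_i,j_i)$ remain independent. This follows by induction on the passes: given the past, the next queries are fixed, and the part of the answers belonging to block $i$ depends only on $A_i$.

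Let $\pi_i$ be the conditional law of $j_i$ given $\tau$. By conditional independence, it is unchanged if we also condition on all the other blocks. With those blocks fixed, the method is a deterministic $(t,b)$-method for $A_i$, whose transcript carries the same information as $\tau$. So Proposition \ref{PROP:Hidden}(b) applies to each $\pi_i$. Let $\Delta$ be the average over $i$ of the total variation distance from $\pi_i$ to the uniform law on block $i$. Then $\E\Delta\leq\eta$, and hence $\Prob(\Delta>\eps/8)\leq\eps/2$.

Fix a transcript with $\Delta\leq\eps/8$. The output is now fixed, and it suffices to bound the conditional probability of each event by $e^{-6/\eps}\leq\eps/2$. Every $B\subset[M]$ with $|B|\geq\eps M/4$ satisfies
\begin{equation}\label{EQ:Mass}
\sum_{i=1}^h\pi_i(B)\geq\frac{|B|}{n_1}-h\Delta\geq\frac{\eps h}8\geq\frac{6k}{\eps k_0}.
\end{equation}
In particular, such a set contains none of the $j_i$ with probability $\prod_i(1-\pi_i(B))\leq e^{-6/\eps}$.

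For (i), suppose $|J|\leq(1-\eps)\Phi k$ and take $B=[M]\setminus J$. By \eqref{EQ:Sizes}, $|B|\geq\eps M/2$. If $A(:,J)$ has rank $k$, then $B$ contains none of the $j_i$. This proves (i).

For (ii) and (iii), put
\[\alpha=\frac1{(1-\eps/4)M},\qquad B=\{j\in[M]:p_j\leq\alpha\}.\]
Since $p$ sums to one, $|B|\geq\eps M/4$. If some $j_i$ lies in $B$, then $c(p)\geq1/(k\alpha)>(1-\eps)\Phi$, because $\ell_{j_i}=1$. This proves (ii).

Finally, \eqref{EQ:Sizes} gives $\alpha^{-1}-1\geq(1-\eps/2)M\geq(1-\eps)\Phi k$. So a given index in $B$ is missed by all $d$ draws with probability at least
\[(1-\alpha)^d\geq\exp\left(-\frac d{\alpha^{-1}-1}\right)\geq\frac{k_0}k.\]
Multinomial counts are negatively associated \cite{JP}. In particular, the probability that several distinct indices are all drawn is at most the product of their individual probabilities of being drawn. Apply this with $j_1,\dots,j_h$ fixed, and then average over these independent indices. By \eqref{EQ:Mass}, all of them are drawn with probability at most
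\[\prod_{i=1}^h\left(1-\frac{k_0}k\pi_i(B)\right)\leq\exp\left(-\frac{k_0}k\sum_{i=1}^h\pi_i(B)\right)\leq e^{-6/\eps}.\]
The sampled columns can have rank $k$ only if every $j_i$ is drawn. This proves (iii). \qed

\end{document}
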